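# Heavy Tails and Compressibility of Overparametrized Networks: A Proof by Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Large neural networks often tolerate the removal of most of their weights. Barsbey, Sefidgaran, Erdogdu, Richard and Şimşekli proposed an explanation: if the weights have a heavy-tailed mean-field limit, then keeping any fixed fraction of the largest ones causes a vanishing relative $\ell_p$ error. Their argument replaces the whole network by an i.i.d. vector and invokes a theorem on order statistics. We give a proof that needs neither step. One application of Markov's inequality bounds the probability that pruning fails in terms of a fixed number of sampled weights, and the law of large numbers finishes the proof. We obtain both the global and the layer-wise statement for all parameters, including the critical exponent. We also make explicit a convention without which the theorem is false: the coordinates in the mean-field hypothesis must be representative of their layer.

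## 1. Introduction

Setting the smallest weights of a trained network to zero is among the cheapest ways to compress it. It works well in practice [5], and compressibility is in turn connected to generalization [2]. Barsbey et al. [3] related its success to two possible features of stochastic gradient descent (SGD): heavy-tailed weights, and asymptotic independence of the weights in wide networks. They call the combination the *heavy-tailed mean-field limit* (HML) property. Their main result [3, Theorem 1] says that, under this property, the relative error of magnitude pruning vanishes as the network grows.

The proof in [3] has two steps. The first transfers the pruning event from the network to an i.i.d. vector of the same length. This step is asserted on the basis of weak convergence, although the dimension of the event grows. The second step quotes the compressibility theorem of Gribonval, Cevher and Davies [7, Proposition 1]; see also [1]. That theorem is obtained from Wald's lemma for order statistics, and it is stated for distributions with a density and a regular distribution function.

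Several studies treat related settings. Silva and Derpich [10] extended the result of [7] to stationary ergodic sequences. Lee et al. [8] handled dependent weights through infinitely divisible limits. Wan et al. [12] proved propagation of chaos for SGD with injected heavy-tailed noise and then invoked [1, 7]. The $p$-th power of the relative error is also a value of an empirical Lorenz curve, and limits of such curves can be studied through quantile functions [9].

In this paper, we move the pruning event to a *fixed* dimension before taking any limit. If pruning fails, then a randomly chosen weight has a fair chance of being at least a constant multiple of the $\ell_p$ average of a random sample of weights. For a large heavy-tailed sample this is unlikely, because the average diverges. The proof uses no limit theorem for order statistics or quantiles, no regularity of the limit law, and no approximation of the whole weight vector.

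The underlying mechanism, that most entries stay bounded while the mean diverges, is already present in [7]. Describing a large system by a few sampled coordinates is standard in the theory of propagation of chaos [11]. Our contribution is the inequality in Lemma 1, which joins the two ideas.

Two comments on scope are needed. First, the HML condition is printed in [3] for the *first* few coordinates of each layer, but is explained and used there as a statement about the whole layer. We adopt the latter meaning, since the theorem is false if the other coordinates are unrestricted. Second, our subject is the magnitude pruning theorem. The companion statements on singular value and node pruning [3, Theorems 2 and 3] do not follow from the HML property. Section 3.3 establishes both points.

## 2. Preliminaries and Technical Background

**Notation.** We write $[d]=\{1,\dots,d\}$ and $\|\mathbf x\|_p=(\sum_i|x_i|^p)^{1/p}$ for $p\in(0,\infty)$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and convergence in distribution by $\Rightarrow$.

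**Networks and SGD.** A fully connected network with $L\ge2$ layers computes
$$f_{\mathbf w}(\mathbf x)=\mathbf W_L\,\phi(\mathbf W_{L-1}\cdots\phi(\mathbf W_1\mathbf x)),$$
where $\phi$ is the ReLU and $\mathbf W_l\in\mathbb R^{h_l\times h_{l-1}}$. The vector $\mathbf w_l\in\mathbb R^{d_l}$ lists the entries of $\mathbf W_l$. The concatenation $\mathbf w=(\mathbf w_1,\dots,\mathbf w_L)$ has length $d=\sum_l d_l$.

We consider a sequence of networks indexed by $\rho$, with $L$, $h_0$ and $h_L$ fixed and every $d_l\to\infty$ as $\rho\to\infty$. As in [3], $\mathbf w$ is drawn from the limiting stationary law of the SGD iterates.

**Pruning.** For $\mathbf x\in\mathbb R^d$ and $\kappa\in(0,1)$, the vector $\mathbf x^{(\kappa d)}$ retains the $\lceil\kappa d\rceil$ entries of largest magnitude and is zero elsewhere. Ties are broken arbitrarily.

**Heavy tails.** A random variable $Z$ is heavy-tailed with tail-index $\alpha\in(0,2)$ if $\mathbb P(Z\ge t)\sim ct^{-\alpha}$ as $t\to\infty$, for some $c>0$. We use only the consequence
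$$\mathbb E|Z|^p=\int_0^\infty pt^{p-1}\,\mathbb P(|Z|\ge t)\,dt=\infty\qquad\text{for all }p\ge\alpha. \tag{2.1}$$

## 3. Compressibility in the Heavy-Tailed Mean-Field Regime

We first fix the hypothesis, then state the theorem and the inequality behind it. Finally, we compare the hypothesis with its printed form.

### 3.1 The mean-field hypothesis

The condition in [3, Definition 1] provides heavy-tailed laws $\mu_1^\star,\dots,\mu_L^\star$ such that, for every $l$ and every fixed $m$,
$$(w_{l,1},\dots,w_{l,m})\Rightarrow(\mu_l^\star)^{\otimes m}\qquad\text{as }\rho\to\infty. \tag{3.1}$$
It also requires $\mu_l^\star(\{0\})=0$ and asymptotic independence between layers. We need neither requirement.

In the theory of propagation of chaos, (3.1) is imposed on exchangeable vectors [11], so that the first $m$ coordinates stand for all of them. We express this convention in a weaker form.

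**Definition 1 (HML property).** The networks have the HML property if there are heavy-tailed laws $\mu_l^\star$, with tail-indices $\alpha_l$, such that the following holds. For every $l$ and $m$, one can choose for each $\rho$ a random tuple of positions $(I_1,\dots,I_m)$, independent of $\mathbf w$ and with each $I_j$ uniform on $[d_l]$, so that
$$(w_{l,I_1},\dots,w_{l,I_m})\Rightarrow(\mu_l^\star)^{\otimes m}\qquad\text{as }\rho\to\infty. \tag{3.2}$$

The positions may depend on one another in any way. For an exchangeable layer sampled without replacement, (3.2) is exactly (3.1).

### 3.2 Analysis of magnitude pruning

**Theorem 1** (cf. [3, Theorem 1]). *Assume the HML property, and let $p\ge\max_l\alpha_l$ and $\delta>0$.*

*(i) Global pruning. For every $\varepsilon>0$ and $\kappa\in(0,1)$, there is $d_0$ such that, for $d\ge d_0$,*
$$\mathbb P\big(\|\mathbf w^{(\kappa d)}-\mathbf w\|_p\le\varepsilon\|\mathbf w\|_p\big)\ge1-\delta .$$

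*(ii) Layer-wise pruning. For all $\varepsilon_l>0$ and $\kappa_l\in(0,1)$, there are $d_{l,0}$ such that, for $d_l\ge d_{l,0}$,*
$$\mathbb P\big(\|\mathbf w_l^{(\kappa_ld_l)}-\mathbf w_l\|_p\le\varepsilon_l\|\mathbf w_l\|_p\ \text{ for all }l\big)\ge1-\delta .$$

In [3], part (i) also assumes that all layers have the same limit law. Here the laws and their tail-indices may differ.

Both parts come from the following inequality, which makes no assumption on the distribution of the vector.

**Lemma 1.** *Let $\mathbf x$ be a random vector in $\mathbb R^d$. Let $(I_1,\dots,I_m)$ be independent of $\mathbf x$, with each $I_j$ uniform on $[d]$. For $p,\varepsilon>0$ and $\kappa\in(0,1)$, put*
$$F_m=\Big\{\mathbf y\in\mathbb R^m:\ \frac1m\sum_{j=1}^m|y_j|^p\le\frac{2}{\kappa\varepsilon^p}\,|y_1|^p\Big\}.$$
*Then*
$$\mathbb P\big(\|\mathbf x^{(\kappa d)}-\mathbf x\|_p>\varepsilon\|\mathbf x\|_p\big)\ \le\ \frac2\kappa\,\mathbb P\big((x_{I_1},\dots,x_{I_m})\in F_m\big).$$

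The event on the left involves all $d$ entries and their ranking. The set on the right is closed and does not depend on $d$, so weak convergence applies to it directly.

### 3.3 A note on the hypothesis

Nothing in this subsection is used to prove Theorem 1. We first check that Definition 1 covers the usual meanings of a mean-field limit.

**Proposition 1.** *Let the laws $\mu_l^\star$ be heavy-tailed. Each of the following conditions implies the HML property.*

*(a) Condition (3.1) holds however the entries of each layer are listed.*

*(b) Condition (3.1) holds with the first and last layers listed hidden unit by hidden unit, and SGD starts from independent weights that are identically distributed within each layer.*

*(c) For each $l$, the empirical distribution of the entries of $\mathbf w_l$ converges weakly, in probability, to $\mu_l^\star$.*

Case (a) includes exchangeable layers satisfying (3.1). It also includes layers that can be coupled with i.i.d. $\mu_l^\star$ vectors so that the largest coordinate difference tends to zero in probability. This is the kind of whole-vector approximation on which the proof in [3] relies. Case (b) shows that the printed condition is enough under ordinary random initialization.

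We next record what the hypothesis cannot give.

**Proposition 2.** *(a) The printed condition [3, Definition 1], with no convention on the remaining coordinates, implies neither conclusion of Theorem 1.*

*(b) There are networks with i.i.d. entries that satisfy both that condition and Definition 1, with symmetric $\alpha$-stable limits, for which the relative Frobenius errors of singular value pruning and node pruning do not tend to zero in probability.*

An alternative hypothesis is suggested in [3, Section 3.3]: the quantities being pruned (entries, singular values or column norms) form a stationary ergodic heavy-tailed sequence. Our proof covers this version of all three schemes. In Lemma 1, take $m$ cyclically consecutive positions with a uniform starting point. They wrap around with probability at most $m/d$, so the sample converges in law to the first $m$ terms of the sequence. Birkhoff's ergodic theorem then replaces the law of large numbers in Appendix A.3.

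## 4. Conclusion

Compressibility under magnitude pruning can be certified from a sample whose size does not grow with the network. This reduces the theorem of [3] to Markov's inequality and the divergence of a sample mean. Whether unmodified SGD actually attains a heavy-tailed mean-field limit is a separate question, which we have not addressed.

## References

[1] A. Amini, M. Unser, F. Marvasti. Compressibility of deterministic and random infinite sequences. *IEEE Trans. Signal Process.* 59(11):5193–5201, 2011.

[2] S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

[3] M. Barsbey, M. Sefidgaran, M. A. Erdogdu, G. Richard, U. Şimşekli. Heavy tails in SGD and compressibility of overparametrized neural networks. arXiv:2106.03795. We refer throughout to the June 2021 version.

[4] P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

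[5] D. Blalock, J. J. Gonzalez Ortiz, J. Frankle, J. Guttag. What is the state of neural network pruning? *MLSys*, 2020.

[6] R. Durrett. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[7] R. Gribonval, V. Cevher, M. E. Davies. Compressible distributions for high-dimensional statistics. *IEEE Trans. Inf. Theory* 58(8):5016–5034, 2012.

[8] H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang, F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. arXiv:2205.08187.

[9] V. Melot. Alternate definitions of Gini, Hoover and Lorenz measures of inequalities and convergence with respect to the Wasserstein $W_1$ metric. arXiv:2409.12502.

[10] J. F. Silva, M. S. Derpich. On the characterization of $\ell_p$-compressible ergodic sequences. *IEEE Trans. Signal Process.* 63(11), 2015.

[11] A.-S. Sznitman. Topics in propagation of chaos. In *Lecture Notes in Mathematics* 1464. Springer, 1991.

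[12] Y. Wan, M. Barsbey, A. Zaidi, U. Şimşekli. Implicit compressibility of overparametrized neural networks trained with heavy-tailed SGD. arXiv:2306.08125.

# Appendix

Appendix A contains the complete proof of Theorem 1. Appendix B proves the two propositions about the hypothesis.

## A. Proofs of the Main Results

### A.1 Standard facts

Besides Markov's inequality, we use two textbook facts.

- **Portmanteau theorem** [4]. If $Y_\rho\Rightarrow Y$ in $\mathbb R^m$ and $F$ is closed, then $\limsup_\rho\mathbb P(Y_\rho\in F)\le\mathbb P(Y\in F)$.
- **Law of large numbers** [6]. The averages of i.i.d. nonnegative variables $Y_j$ with infinite mean tend to infinity almost surely. (Apply the usual strong law to $\min(Y_j,M)$ and let $M\to\infty$.)

### A.2 Proof of Lemma 1

Fix a value of $\mathbf x$ with $\|\mathbf x^{(\kappa d)}-\mathbf x\|_p>\varepsilon\|\mathbf x\|_p$, and put $a=\|\mathbf x\|_p^p/d>0$. The sum of $|x_i|^p$ over the removed entries exceeds $\varepsilon^pad$, so some removed entry has $|x_i|^p>\varepsilon^pa$. Every retained entry is at least as large. Hence $|x_{I_1}|^p>\varepsilon^pa$ with probability at least $\kappa$.

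The average $S=\frac1m\sum_j|x_{I_j}|^p$ has expectation $a$. By Markov's inequality, $S>2a/\kappa$ with probability at most $\kappa/2$. Therefore, with probability at least $\kappa/2$,
$$S\le\frac{2a}{\kappa}\le\frac{2}{\kappa\varepsilon^p}\,|x_{I_1}|^p,$$
which means that the sample lies in $F_m$. Integrating over these values of $\mathbf x$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Fix $\varepsilon$ and $\kappa$, and let $Z_1,Z_2,\dots$ be i.i.d. with law $\mu_l^\star$. By (2.1), $\frac1m\sum_{j\le m}|Z_j|^p\to\infty$ almost surely, while $|Z_1|^p$ stays fixed. We can therefore choose $m$ such that $(\mu_l^\star)^{\otimes m}(F_m)<\kappa\delta/2$ for every $l$. Since $F_m$ is closed, (3.2) gives, for all large $\rho$ and every $l$,
$$\mathbb P\big((w_{l,I_1},\dots,w_{l,I_m})\in F_m\big)<\kappa\delta/2. \tag{A.1}$$

(i) Independently of everything else, select layer $l$ with probability $d_l/d$, and use the sample from that layer. Each sampled position is now uniform among all $d$ positions. By (A.1), the sample lies in $F_m$ with probability less than $\kappa\delta/2$. Lemma 1, applied to $\mathbf w$, bounds the failure probability by $\delta$.

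(ii) Apply (A.1) and Lemma 1 to $\mathbf w_l$, with $(\varepsilon_l,\kappa_l,\delta/L)$ in place of $(\varepsilon,\kappa,\delta)$, and take a union bound over $l$.

In both cases only finitely many $\rho$ are excluded. Take $d_0$ and $d_{l,0}$ larger than the dimensions of those networks. ∎

## B. Proofs of the Auxiliary Results

### B.1 Proof of Proposition 1

(a) Let $g$ be bounded and continuous on $\mathbb R^m$. The maximum of
$$\Big|\mathbb E\,g(w_{l,i_1},\dots,w_{l,i_m})-\int g\,d(\mu_l^\star)^{\otimes m}\Big|$$
over tuples of distinct positions tends to zero, because for each $\rho$ we may list a maximizing tuple first. Averaging over a uniformly chosen tuple gives (3.2).

(b) Permuting the hidden units within each hidden layer permutes the coordinates of $\mathbf w$ and leaves $f_{\mathbf w}$ unchanged. It therefore commutes with every SGD step. The initial law is invariant under these permutations, so the laws of the iterates and their limit are invariant too.

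Fix a multiple $M\ge m$ of $h_0h_L$. For large $\rho$, draw $m$ of the first $M$ positions of layer $l$ without replacement. Then move them by independent uniform permutations of the hidden layers. By invariance, the resulting sample has the same law as before the move, and this law converges to $(\mu_l^\star)^{\otimes m}$ by (3.1).

It remains to check that each position is uniform. For $1<l<L$, the rows and columns are permuted independently and uniformly, so this is immediate. For $l=1$, the first $M$ positions fill complete rows. The draw thus makes the column uniform, and the permutation independently makes the row uniform. For $l=L$, exchange rows and columns.

(c) Take independent uniform positions. Given $\mathbf w$, the sample has law $\nu^{\otimes m}$, where $\nu$ is the empirical distribution of the layer. The map $\nu\mapsto\nu^{\otimes m}$ is weakly continuous, so bounded convergence gives (3.2). ∎

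### B.2 Proof of Proposition 2

Let all training inputs be zero. Since $f_{\mathbf w}(\mathbf 0)=\mathbf 0$ for every $\mathbf w$, SGD never moves, and any law on the weights is stationary. In both examples the layers are independent, and $\mu$ is a symmetric $\alpha$-stable law with $\alpha<2$.

(a) Let the first $\lfloor\sqrt{d_l}\rfloor$ entries of $\mathbf w_l$ be independent draws from $\mu$, clipped to $[-d_l^{1/8},d_l^{1/8}]$. Let all other entries equal $1$. The printed condition holds with $\mu_l^\star=\mu$, and $\|\mathbf w_l\|^2\le d_l+d_l^{3/4}$.

Pruning with $\kappa_l=1/2$ removes at least $d_l/2-\sqrt{d_l}-1$ entries equal to $1$. The squared relative error for $p=2$ is therefore always at least $1/2-o(1)$. The same count applies to global pruning of $\mathbf w$.

(b) Take $L=3$ and $h_1=h_2=n$. Let all weights be independent draws from $\mu$, clipped to $[-\log n,\log n]$. Both forms of the HML property hold. Write $\mathbf W=\mathbf W_2$ and $s=\mathbb EW_{11}^2$. Then $s$ is bounded away from zero, and $\mathbb EW_{11}^4\le s\log^2n$.

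Chebyshev's inequality gives $\|\mathbf W\|^2/(n^2s)\to1$ in probability. Since the entries are independent and centered,
$$\mathbb E\|\mathbf W^\top\mathbf W\|^2=2n^2(n-1)s^2+n^2\,\mathbb EW_{11}^4=(2+o(1))\,n^3s^2 .$$
Let $K$ be the sum of the $k=\lceil n/50\rceil$ largest squared singular values of $\mathbf W$. By Cauchy–Schwarz, $K\le\sqrt k\,\|\mathbf W^\top\mathbf W\|$, and hence $\mathbb EK\le(1/5+o(1))\,n^2s$.

For singular value pruning with $\kappa=1/50$ to have relative error at most $1/2$, we need $K\ge\frac34\|\mathbf W\|^2$. Outside an event of vanishing probability, this forces $K\ge n^2s/2$. By Markov's inequality, the probability of success is at most $2/5+o(1)$.

Node pruning with the same $\kappa$ retains $k$ columns, so it produces a matrix of rank at most $k$. The truncated singular value decomposition is the best Frobenius approximation of that rank (the Eckart–Young theorem). The same bound therefore holds for node pruning. ∎
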